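\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tight Bounds on the Performance Gap of a Simple Server Allocation Policy with Unlimited Servers and Exponential Setup Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud service that acquires and releases servers on demand must trade request delay against server cost. Numerical results have suggested that simple policies fall further behind optimal ones as server setup becomes slower. We show that this need not happen in a system with unlimited servers, a shared queue, and exponential setups that can be run in parallel and cancelled. The policy we analyze runs setups in proportion to the number of waiting requests, and releases an idle server after an exponential holding-on time. Suppose that service times are exponential, and that either delay is weighted at least as heavily as server time or setups are sufficiently long. Then, on every arrival sequence, the policy costs at most $3e$ times as much as any policy that knows all arrival times in advance. The bound still holds when the unavoidable cost of the work itself is subtracted from both sides, and $3e$ is best possible for this policy. Over any range of parameters where its ratio of avoidable costs is unbounded, so is that of every online policy. For Poisson arrivals and equal weights, its worst-case ratio of total cost to that of an optimal rate-dependent policy is exactly $3$. For arbitrary unknown service times and processor sharing, its ratio of total cost to the offline optimum is at most $25$, for all weights.
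\end{abstract}

\begin{IEEEkeywords}
Dynamic server allocation, Setup delay, Performance gap, Competitive analysis, Optimal policies
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{service} hosted in the cloud can add servers when requests queue up and release them when they fall idle. A new server is paid for during a setup delay in which it does no work, so reacting too eagerly is costly, as is reacting too slowly. The best policy depends on the arrival process, which is seldom known and seldom stationary. It is therefore important to know how much is lost by using one fixed, simple policy.

Carlsson and Eager~\cite{CE} study this question by comparing simple policies with numerically computed optimal policies, for Poisson arrivals and mean setup delays of up to four service times. They observe small gaps when setup is fast. As setup slows the gaps grow, and they point to longer holding-on times or more cautious thresholds as possible remedies. This leaves open whether any fixed simple policy keeps the gap bounded for all setup delays, and what happens when arrivals are not Poisson.

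In this paper we answer both questions for their unlimited server model, in which setups are exponential and can be run in parallel and cancelled. We analyze a \emph{balanced policy}, which spends equal expected amounts on waiting, on setups, and on idle servers. When delay and server time have equal weights, it is the reactive policy of~\cite{CE} with an exponential holding-on time added. It uses no information about the workload.

First, we find the worst-case gap under arbitrary arrivals and exponential service times. In a large system most of the cost is the cost of the work itself, so a bound on total cost can hide a great deal of waste. We therefore bound the \emph{avoidable} cost, which is what remains when the cost of the work is removed. If delay is weighted at least as heavily as server time, or setups are sufficiently long, the avoidable cost is at most $3e\approx 8.15$ times that of any policy that knows the arrival times in advance. The constant is approached as the setup delay grows (Theorem~\ref{thm:main}). Thus one policy is order-optimal in its spare capacity and queueing under stationary, periodic and bursty arrivals alike. For Poisson arrivals and equal weights, the worst-case ratio of total cost to that of an optimal rate-dependent policy is exactly $3$ (Theorem~\ref{thm:poisson}).

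Second, we show that some condition on the parameters is necessary. With exponential service times, a single quantity $\eta$ determines whether a bounded ratio of avoidable costs is possible. The balanced policy has ratio $O(1+\eta)$, and every online policy has ratio $\Omega(\sqrt\eta)$. When the mean setup delay is at least the mean service time, a longer holding-on time attains the optimal order $1+\sqrt\eta$ (Theorem~\ref{thm:lower}). For fixed weights, $\eta$ is largest when setup and service times are comparable, and it vanishes as setup becomes slow.

Finally, we remove the assumption on service times. With processor sharing, the total cost of the balanced policy is at most $25$ times the offline optimum, for all arrival times, service times and weights (Theorem~\ref{thm:general}).

\textit{Outline:} Sec.~\ref{sec:related} reviews earlier results. The system is defined in Sec.~\ref{sec:system} and the policy in Sec.~\ref{sec:policy}. Sec.~\ref{sec:comparisons} compares the policy with optimal policies, Sec.~\ref{sec:limits} gives the lower bound for online policies, and Sec.~\ref{sec:general} treats arbitrary service times. Conclusions follow in Sec.~\ref{sec:conclusions}.

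\section{Related Work}\label{sec:related}

Queues with setup delays have mostly been studied under Poisson arrivals. Gandhi et al.\ analyze server farms with exponential setups~\cite{GHA}, give large-load evidence that a delayed-off policy is nearly optimal~\cite{GGHK}, and solve models with exponential delayed-off times~\cite{GDHS}. The policy form that we use comes from this line of work. Maccio and Down~\cite{MD} show that optimal policies have a threshold structure. Mukherjee et al.~\cite{MDBL} prove asymptotic optimality of a scheme with separate queues as the system grows. Williams et al.~\cite{WHW} show that deterministic setups can cause much more waiting than exponential ones. These results do not bound the gap to optimality uniformly over loads and setup delays.

Worst-case guarantees are known when servers can be switched on instantly for a fee. Lin et al.~\cite{LWAT} and Lu et al.~\cite{LCA} treat models in which no backlog is carried forward. The work closest to ours is that of Rutten and Mukherjee~\cite{RM}, who allow a backlog of fluid work. Their memoryless algorithm adds capacity in proportion to the backlog and is $5$-competitive in total cost. We owe to them the idea of a potential that combines the backlog difference and the capacity difference between two systems in the manner of an energy. Their algorithm sheds capacity in proportion to all active servers, so at equilibrium it keeps a backlog proportional to the load. For discrete jobs on a fixed set of machines, Chan et al.\ give constant-competitive algorithms that use faster machines than the optimum, first with known job sizes~\cite{CLLLT} and then with unknown sizes~\cite{CLLZ}.

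Our work differs from these studies in three respects. (1) We bound avoidable cost, and determine when this is possible. (2) We obtain exact constants in a discrete stochastic model with setup delays. (3) Our result for unknown job sizes needs no extra speed, although it does need an unlimited pool of servers. Its proof adapts the rank-weighted potential of Edmonds and Pruhs~\cite{EP}. The constant $e$ arises from a link between an oscillating birth--death process and sums of uniform random variables, which also appears in the ``simple harmonic urn'' of Crane et al.~\cite{CGVWW}.

\section{System Description and Metrics}\label{sec:system}

Requests join a shared queue at a site with unlimited identical servers, initially with none allocated. At a given time there are $n$ requests in the system, $m$ active servers, and $a$ setups in progress. We write
\[
k=\min\{n,m\},\qquad q=n-k,\qquad i=m-k
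\]
for the numbers of busy servers, waiting requests, and idle servers. Setup delays are independent and exponential with mean $\Delta$. A setup can be cancelled, and a server released, at any time. Except in Sec.~\ref{sec:general}, service times are independent and exponential with rate $\mu$, so that requests complete at rate $k\mu$.

Cost accrues at rate $\omega n+c(m+a)$, where $\omega,c>0$. With $c=\mu$, its long-run average is the objective function of~\cite{CE}. Let $S(t)$ be the number of setups completed by time $t$, and let $K=c\Delta$. Setups complete at rate $a/\Delta$, so under any policy the expected cost of all setups up to time $t$, including cancelled ones, is $K\,\E S(t)$. The \emph{avoidable cost} up to time $t$ is
\begin{equation}\label{eq:avoid}
J^\circ(t)=\E\int_0^t(\omega q+ci)\,ds+K\,\E S(t).
\end{equation}
For a finite arrival sequence, put $J^\circ=J^\circ(\infty)$. The expected \emph{total cost} is
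\begin{equation}\label{eq:total}
J=J^\circ+(\omega+c)\,\E[\text{sum of the service times}],
\end{equation}
and the last term is the same for all policies.

An \emph{online policy} knows only the past. A \emph{benchmark policy} also knows all arrival times in advance, and can acquire a server instantly at price $K$. It does not know a service time until that service ends. Every policy for the real system is a randomized benchmark policy with the same expected cost. Conversely, instant acquisition is the limit of starting many setups and keeping the first to finish. Stars mark quantities of a benchmark policy, and $\OPT$ and $\OPT^\circ$ are the infima of $J_*$ and $J^\circ_*$.

Our bounds on avoidable cost depend on the parameters only through
\begin{equation}\label{eq:eta}
\eta=\frac{c}{\omega}\cdot\frac{\min\{\mu\Delta,4\}}{1+\mu\Delta}.
\end{equation}
Note that $\eta\le1$ if $\omega\ge c$, and also if $\mu\Delta\ge 4c/\omega$. In proofs with exponential service times we choose the time unit so that $\mu=1$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

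\section{Policy and Model}\label{sec:policy}

Consider the policy with parameters $\alpha,\beta>0$ under which
\[
m\to m+1\ \text{ at rate }\alpha q,\qquad m\to m-1\ \text{ at rate }\beta i .
\]
For the second rule, each idle server is released after an exponential holding-on time of mean $1/\beta$. For the first, each occupied position in the waiting line runs $\lfloor\alpha\Delta\rfloor$ setups. These are restarted on completion and cancelled when the position empties. If $f=\alpha\Delta-\lfloor\alpha\Delta\rfloor>0$, the position runs one further setup, started at once with probability $f$ and otherwise after an exponential delay of rate $f/\Delta$. Multiplying Laplace transforms shows that this setup completes after an exponential time of rate $f/\Delta$, as required.

We have $\E S(t)=\alpha\,\E\int_0^tq\,ds$. Releases cannot outnumber completed setups, so $\beta\,\E\int_0^t i\,ds\le\E S(t)$. Hence
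\begin{equation}\label{eq:balance}
J^\circ(t)\le\Big(\frac{\omega}{\alpha}+K+\frac{c}{\beta}\Big)\E S(t).
\end{equation}
Equality holds at $t=\infty$ for a finite sequence, since all servers are eventually released.

The \emph{balanced policy} takes
\[
\alpha=\omega/K,\qquad \beta=c/K=1/\Delta ,
\]
so that the factor in~(\ref{eq:balance}) is $3K$. When $\omega=c$, it runs one setup per waiting request and holds an idle server for a mean time $\Delta$.

\section{Comparisons with Optimal Policies}\label{sec:comparisons}

\subsection{Arbitrary Arrivals}

\begin{theorem}\label{thm:main}
Let service times be exponential. For every arrival sequence, benchmark policy and time $t$, the balanced policy satisfies
\[
J^\circ(t)\le 3e\max\{1,\eta\}\,J^\circ_*(t).
\]
In particular, if $\eta\le1$, then $J^\circ\le3e\,\OPT^\circ$ and $J\le3e\,\OPT$ on every finite sequence. For fixed $\omega$, $c$ and $\mu$, the suprema of $J^\circ/\OPT^\circ$ and $J/\OPT$ over finite sequences both tend to $3e$ as $\Delta\to\infty$.
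\end{theorem}

Dividing by $t$ gives the same bound for long-run averages, under any arrival process that is independent of the service times. By~(\ref{eq:balance}), it is enough to count setups.

\begin{lemma}\label{lem:count}
Let $\mu=1$, let $\alpha,\beta>0$ be arbitrary, and put $\sigma=\beta\min\{1,4\beta\}/(1+\beta)$. For every arrival sequence and benchmark policy,
\[
\E S(t)\le e\,\E S^*(t)+\E\int_0^t\big(\max\{\alpha,e\sigma\}\,q^*+e\beta\, i^*\big)\,ds .
\]
\end{lemma}

The proof uses a potential that bounds the number of setups still to come if the benchmark incurs no further avoidable cost. Its main component is supplied by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:F}
For each $\alpha>0$ there is a function $F(u,y)\ge0$, defined for integers $u\ge0$ and $y$, with the following properties.
\begin{itemize}
\item[(F1)] $F$ is nondecreasing in $u$, and $F(0,y)=0$ for $y\ge0$.
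\item[(F2)] If $y\ge0$ and $u\ge1$, then $D=F(u,y)-F(u-1,y+1)$ lies in $[0,e]$, and
\[
\alpha u(1-D)\le y\,[F(u,y)-F(u-1,y)].
\]
\item[(F3)] If $y<0$, then $D=F(u,y)-F(u,y+1)$ lies in $[1,e]$, and
\[
\ell\,[F(u+1,y)-F(u,y)]\le\alpha(u+\ell)(D-1)\qquad\text{for }1\le\ell\le|y|.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Run the two systems on the same arrivals. Let requests complete in both systems simultaneously at rate $\min\{k,k^*\}$, and in the busier system alone at rate $|k-k^*|$. Put
\[
x=n-n^*,\qquad y=m-m^*,\qquad z=k-k^* .
\]
Arrivals leave $x$ and $y$ unchanged. Service completions lower $x$ by one at rate $z^+$ and raise it by one at rate $z^-$. From the definitions, $z$ lies between $x$ and $y$, and
\begin{equation}\label{eq:ids}
z=x-q+q^*=y-i+i^*,\qquad q\le q^*+(x-y)^+,\qquad i\le i^*+(y-x)^+ .
\end{equation}

\emph{The potential.} Let $M=e\beta/(1+\beta)$. For $v,y\ge0$, define $g(0,y)=0$ and, if $v\ge1$,
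\[
g(v,y)=\begin{cases}Mv,&\beta>1/4,\\[2pt] 2\beta Mv^2/(2\beta v+y),&\beta\le1/4.\end{cases}
\]
Now set
\[
\Phi(x,y)=\begin{cases}
F\big((x-y^+)^+,\,y\big),&x\ge0,\\
e|y|+M(y-x)^+,&x<0,\ y\le0,\\
g(-x,y),&x<0,\ y\ge0.
\end{cases}
\]
The last two expressions agree at $y=0$. We have $\Phi\ge0$, and $\Phi(x,y)=0$ for $0\le x\le y$.

The difference $D(x,y)=\Phi(x,y)-\Phi(x,y+1)$ always lies in $[0,e]$. For $x\ge0$ this follows from Lemma~\ref{lem:F}. For $x<0$, it equals $e$ if $y<x$, equals $e-M$ if $x\le y<0$, and lies in $[0,M/(2\beta)]$ if $y\ge0$. Thus an acquisition by the benchmark raises $\Phi$ by at most $e$, and a release by the benchmark does not raise it.

Apart from these actions, $S+\Phi$ has drift
\begin{equation}\label{eq:drift}
\alpha q\,[1-D(x,y)]+\beta i\,D(x,y-1)+H,
\end{equation}
where
\[
H=z^+[\Phi(x-1,y)-\Phi(x,y)]+z^-[\Phi(x+1,y)-\Phi(x,y)].
\]
We show that~(\ref{eq:drift}) is at most $\max\{\alpha,e\sigma\}q^*+e\beta i^*$. The lemma then follows from Dynkin's formula. (With $N$ arrivals in $[0,t]$, all rates are bounded, $|x|\le N$, and $|y|\le N+S^*(t)$, which we may assume integrable.)

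\emph{Case 1: $y\le x$.} Here $i\le i^*$, so the middle term of~(\ref{eq:drift}) is at most $e\beta i^*$. Writing $D=D(x,y)$, it suffices to show that $\alpha q(1-D)+H\le\alpha q^*$.
\begin{itemize}
\item Suppose $0\le y<x$, and put $u=x-y$. Since $q\le q^*+u$, we have $\alpha q(1-D)\le\alpha q^*+\alpha u(1-D)^+$. Since $z\ge y$, we have $H\le-y[F(u,y)-F(u-1,y)]$. Now apply (F2), whose right side is nonnegative.
\item Suppose $y<0\le x$, so that $D\ge1$. If $z\ge0$, then $H\le0$ by (F1). If $z=-\ell<0$, then $\ell\le|y|$ and $q\ge x+\ell$ by~(\ref{eq:ids}). So (F3) with $u=x$ gives $H\le\alpha q(D-1)$.
\item Suppose $y=x\ge0$. Then $q=q^*$ and $H=0$.
\item Suppose $y\le x<0$. By (F1) and (F3), $F(0,y)\le e|y|$. Hence $\Phi(x+1,y)\le e|y|=\Phi(x,y)$, and $H\le0$ since $z<0$. Moreover, either $y<x$ and $D=e$, or $y=x$ and $q=q^*$.
\end{itemize}

\emph{Case 2: $y>x$.} Here $q\le q^*$, and the first term of~(\ref{eq:drift}) is at most $\alpha q$. Writing $D'=D(x,y-1)$, it suffices to show that
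\begin{equation}\label{eq:case2}
\beta iD'+H\le e\sigma(q^*-q)+e\beta i^* .
\end{equation}
If $x\ge1$, the left side is zero. If $y\le0$, then $D'=e-M=M/\beta$ and $H=Mz$, so the left side is $M(i+z)=M(y+i^*)\le e\beta i^*$.

There remains $x\le0<y$. Put $v=-x$, so that $-v\le z\le y$. By~(\ref{eq:ids}), inequality~(\ref{eq:case2}) follows from
\begin{equation}\label{eq:quadrant}
\beta(y-z)D'+H\le e\sigma(z+v).
\end{equation}
If $\beta>1/4$, then $D'=0$, $H=Mz$ and $e\sigma=M$, so this holds.

If $\beta\le1/4$, then $e\sigma=4\beta M$. For $v\ge1$ we have $D'=g(v,y)/(2\beta v+y-1)$ and $\beta(y+v)\le2\beta v+y-1$. For $v=0$ we have $D'=0$. In both cases $\beta(y+v)D'\le g(v,y)$. Both sides of~(\ref{eq:quadrant}) are linear in $z$ on $[-v,0]$ and on $[0,y]$, so three values need checking.
\begin{itemize}
\item At $z=-v<0$, the left side is at most $g(v,y)-v[g(v,y)-g(v-1,y)]$. This is nonpositive, because $g(v,y)/v$ is increasing in $v$.
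\item At $z=0$, it is at most $y\,g(v,y)/(y+v)\le2\beta Mv$.
\item At $z=y$, it equals $y[g(v+1,y)-g(v,y)]\le2\beta M(2v+1)\le4\beta M(y+v)$.
\end{itemize}
This proves~(\ref{eq:quadrant}) and the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the balanced policy, $K\alpha=\omega$, $K\beta=c$ and $\sigma=\eta\alpha$. Multiplying the bound of Lemma~\ref{lem:count} by $3K$ and using~(\ref{eq:balance}) gives the first claim. The claim for total cost follows from~(\ref{eq:total}).

For tightness, fix $L$ and let $\Delta\to\infty$, so that $\alpha\to0$ and $\eta\to0$. Let requests arrive as a Poisson process of rate $1$ during $[0,L/\sqrt\alpha]$. A benchmark can acquire one server at time $0$ and keep it until all work is done. Its expected number of requests at time $s$ is $O(1+\sqrt s)$, so its total cost is $K+O(\Delta^{3/4})=K(1+o(1))$.

For the balanced policy, measure time in units of $1/\sqrt\alpha$ and put $X=\sqrt\alpha\,q$. Since $\beta/\sqrt\alpha\to0$, releases before scaled time $L$ have vanishing probability. Apply the functional law of large numbers between successive setups. In the limit, and until $X$ returns to $0$ or time $L$ is reached, $X$ moves with velocity $1-m$ and $m$ increases by one at rate $X$.

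We count the setups of this limit process with $L=\infty$. While $m=0$, the accumulated hazard of a setup is $X^2/2$. So $X^2/2$ is exponential with mean $1$ at the first setup. While $m=1$, $X$ is constant, so a second setup is certain. While $m=\ell+1\ge2$, the accumulated hazard is the decrease in $X^2/2$ divided by $\ell$. Another setup therefore occurs before $X$ reaches $0$ with probability $1/(\ell+1)$. If it does, $X^2/2$ is again exponential with mean $1$. The expected number of setups is thus
\[
1+\sum_{\ell\ge0}\frac1{(\ell+1)!}=e .
\]
By Fatou's lemma and equality in~(\ref{eq:balance}), for any $\epsilon>0$ we have $J\ge J^\circ\ge3K(e-\epsilon)$ once $L$, and then $\Delta$, is large enough. These are averages over the random arrivals, so some fixed arrival sequence gives at least the same ratio.
\end{IEEEproof}

The same argument applies with $\alpha=e\omega/K$, that is, with $e$ times as many setups per waiting request. The factor in~(\ref{eq:balance}) becomes $(2+1/e)K$, and Theorem~\ref{thm:main} holds with $2e+1\approx6.44$ in place of $3e$.

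\subsection{Poisson Arrivals}

We turn to the setting of the unlimited server experiments in~\cite{CE}.

\begin{theorem}\label{thm:poisson}
Let arrivals be Poisson with rate $\lambda$, let service times be exponential, and let $\omega=c$. The long-run average avoidable cost of the balanced policy is at most
\[
3c\min\big\{\lambda\Delta,\ 1+\sqrt{\lambda/\mu}\,\big\}.
\]
Its long-run average total cost is at most $3$ times that of any online policy with a steady state, even one that knows $\lambda$ and acquires servers instantly. No smaller factor holds for all $\lambda$ and $\Delta$.
\end{theorem}

\begin{IEEEproof}
Take $\mu=c=\omega=1$, so that $\alpha=\beta=1/\Delta$, and let $d=n-m$. Direct calculation gives the following drifts:
\begin{align*}
\tfrac12d(d+1)+\tfrac\Delta2\big(m-\lambda-\tfrac12\big)^2
&\quad\text{has drift}\quad\lambda-q^2/\Delta-(1+1/\Delta)\,i(i-1),\\
\tfrac12n(n-1)+\tfrac\Delta2m(m-1)
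&\quad\text{has drift}\quad\lambda n-\big[k(k-1)+ki+i(i-1)\big].
\end{align*}
Both functions are nonnegative, so both drifts have nonnegative long-run averages. The first drift is at most $\lambda$, so $\E m(t)$ and $\E n(t)$ are $O(\sqrt t)$. It follows that $k$ has long-run average $\lambda$, and that $q$ and $i$ have a common long-run average $\bar q$. (Limits are taken along a sequence of times that attains the upper limit of the average cost.) The average avoidable cost is $3\bar q$, and the average total cost is $2\lambda+3\bar q$.

By the first drift, $q^2$ averages at most $\lambda\Delta$, and $i(i-1)$ averages at most $\lambda$. Using $q\le q^2$, Jensen's inequality, and $i\le1+i(i-1)/2$, we get
\begin{equation}\label{eq:qbar}
\bar q\le\min\big\{\lambda\Delta,\ 1+\sqrt\lambda,\ 1+\lambda/2\big\}.
\end{equation}
This proves the first claim. For nonnegative integers, $k(k-1)+ki+i(i-1)\ge k+2i-2$. The second drift therefore gives $\lambda+2\bar q-2\le\lambda(\lambda+\bar q)$, whence
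\begin{equation}\label{eq:qbar2}
\bar q\le1+\frac{\lambda^2}{2-\lambda}\le1+\frac\lambda3\qquad\text{if }\lambda\le\tfrac12 .
\end{equation}

Now consider any online policy in steady state. Let $f$ be its rate of acquisitions, which is also its rate of releases. Let $p_0$, $p_1$ and $p$ be the probabilities of $n=m=0$, of $n=m\ge1$, and of $n\ne m$. An acquisition must occur between any two arrivals that find $n=m=0$, so $f\ge\lambda p_0$. Service completions take $m-n$ from $0$ to $1$ at rate at least $p_1$. Only arrivals and releases take it back, so $p_1\le\lambda p+f$. Thus $w=p+f/\lambda$ satisfies $w\ge1-p_1$ and $\lambda w\ge p_1$, giving $w\ge1/(1+\lambda)$. With $\theta=\min\{1,\lambda\Delta\}$, the average total cost of this policy is at least
\[
2\lambda+p+\Delta f\ \ge\ 2\lambda+\theta w\ \ge\ 2\lambda+\frac{\theta}{1+\lambda}.
\]
It remains to check that $\bar q\le\theta/(1+\lambda)+4\lambda/3$. If $\lambda\Delta\le1$, then $\bar q\le\theta\le\theta/(1+\lambda)+\lambda$. Otherwise $\theta=1$. For $\lambda\le1/2$, use~(\ref{eq:qbar2}) and $1/(1+\lambda)\ge1-\lambda$. For $\lambda\ge1/2$, use $\bar q\le1+\lambda/2$ and $1/(1+\lambda)\ge1-5\lambda/6$.

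For tightness, let $\lambda\to0$ with $\lambda\Delta\to\infty$. Keeping one server allocated at all times costs $1+o(1)$. The balanced policy enters $m=0$ at rate at most $1/\Delta$. For each integer $j\ge1$, it stays there for a mean time of at most $j/\lambda+\Delta/j$. So the fraction of time with $m=0$ tends to $0$. As $\bar q$ is the average of $m-k$, we get $\bar q\ge1-o(1)$, and the cost is at least $3-o(1)$.
\end{IEEEproof}

The holding-on time matters here. Fix $\lambda>2\mu$ and let $\Delta$ grow. The formulas in~\cite{CE} show that mean response time grows at least like $\sqrt\Delta$ under their reactive policy, and at least linearly under their proactive and server-per-request policies. The cost of the balanced policy stays bounded. Its avoidable cost is at most of the order of the square root of the load, although it never estimates the load.

\section{Limits for All Online Policies}\label{sec:limits}

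The bound of Theorem~\ref{thm:main} weakens when $\eta$ is large. The reason is that a policy that foresees a pause in arrivals can save up requests to fill it, whereas an online policy must idle or release its servers.

\begin{theorem}\label{thm:lower}
Let service times be exponential. For every online policy, even one that acquires servers instantly, the supremum of $J^\circ/\OPT^\circ$ over finite arrival sequences is at least $\sqrt\eta/16$. If $\mu\Delta\ge1$, the policy with $\alpha=\omega/K$ and mean holding-on time $T=\max\{\Delta,\,2\sqrt{K/(\omega\mu)}\}$ satisfies $J^\circ\le3e(1+\sqrt\eta)\,\OPT^\circ$.
\end{theorem}

\begin{IEEEproof}
For the upper bound, $\beta=1/T$ gives $\sigma\le4\beta^2\le\alpha$ and $K\beta\le c$. So Lemma~\ref{lem:count} and~(\ref{eq:balance}) give the factor $e(2+T/\Delta)$. For $\Delta\ge1$ we have $c/(\omega\Delta)\le2\eta$, and therefore $T/\Delta\le1+3\sqrt\eta$.

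For the lower bound, put $\kappa=\min\{c,K\}$ and $\chi=\kappa/\sqrt{\omega K}$. Then $\chi^2=(c/\omega)\min\{\Delta,1/\Delta\}\ge\eta/4$, so it suffices to obtain the ratio $\chi/8$. We may assume $\chi>1$, in which case $\delta=\sqrt{\omega/K}<1$. Fix $\epsilon>0$ with $3\epsilon\kappa\le4\omega$.

Let $N$ requests arrive at time $0$, followed by $r$ independent cycles. Each cycle starts with a phase of Poisson arrivals at rate $N$, whose length is $(1-\delta)/\delta$ plus an exponential time of rate $\epsilon$. It ends with a pause of length $1$ that has no arrivals.

\emph{The benchmark.} It holds $N$ servers, except during the last $1/\delta$ time units of each cycle, when it holds $\lceil(1-\delta)N\rceil$. After the last cycle it releases servers as they become idle. Up to rounding, the fluid path of $n^*$ stays at $N$, rises at rate $\delta N$ to $(2-\delta)N$, and falls back to $N$ during the pause. Along this path no server is idle and at most $N$ requests wait. The drift of $n^*$ is nonincreasing in $n^*$, and its total jump rate is at most $2N$. So its mean squared distance from the fluid path grows at rate at most $2N$. As $N\to\infty$, therefore,
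\[
J^\circ_*\le KN+r\big(K\delta N+\omega N/\delta\big)+o(N)=N\big(K+2r\sqrt{\omega K}+o(1)\big).
\]

\emph{An online policy.} Consider one pause. Let $n_0$, $q_0$ and $k_0$ be the expected values of $n$, $q$ and $k$ at its start. Let $I$ be the expected idle server time, and $X$ the expected number of releases, during the pause. At time $s$ into the pause, $\E m(s)\ge k_0-X$ and $\E n(s)=n_0-\int_0^s\E k$. Using $i\ge m-n$ and $k=m-i$, we obtain
\[
\E i(s)\ \ge\ -q_0-X+\int_0^s\E k\ \ge\ -q_0-X+s(k_0-X)-I .
\]
Integration over $[0,1]$ gives $2I+3X/2\ge k_0/2-q_0$, so that $I+X\ge(n_0-3q_0)/4$.

A request whose service time exceeds its age is still present. Counting those that arrived in the current cycle gives $n_0\ge N/(1+\epsilon)$. Given the past, a pause begins at rate at most $\epsilon$, so the sum of $q_0$ over all pauses is at most $\epsilon\,\E\int q$. Each release is preceded by an acquisition that costs $K$. Hence
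\[
J^\circ\ \ge\ \omega\,\E\!\int q+\kappa\sum_{\text{pauses}}(I+X)\ \ge\ \frac{\kappa\, rN}{4(1+\epsilon)} .
\]
Let $N\to\infty$, then $r\to\infty$, then $\epsilon\to0$. The ratio of the two bounds tends to $\chi/8$. Some fixed arrival sequence has a ratio at least as large as the ratio of the averages.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together show that, on any set of parameter values, the balanced policy has a bounded ratio of avoidable costs if and only if the best online policy does. This happens exactly when $\eta$ is bounded on that set.

\section{Arbitrary Service Times}\label{sec:general}

We now let service times be arbitrary positive numbers, unknown to the policy. The balanced policy is unchanged, but the servers are shared equally: each request is served at rate $\min\{1,m/n\}$, and $q=(n-m)^+$ as before. Equations~(\ref{eq:avoid}), (\ref{eq:total}) and~(\ref{eq:balance}) still hold. The benchmark is now any offline schedule. It knows all arrival and service times, acquires servers instantly at price $K$, and serves each request $j$ at any rate $s_j^*\in[0,1]$ subject to $\sum_js_j^*\le m^*$.

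\begin{theorem}\label{thm:general}
For every finite set of requests and all $\omega$, $c$ and $\Delta$, the expected total cost of the balanced policy with processor sharing is at most $25$ times the cost of any offline schedule.
\end{theorem}

\begin{IEEEproof}
We use an integer reference level $h\ge4m^*$, which starts at $0$. It is raised to $4m^*$ whenever $4m^*$ would exceed it. It is lowered by one whenever the policy releases a server while $m\le h$ and $h>4m^*$.

\emph{Setups below the reference level.} The quantity $(h-m)^+$ starts at $0$, and falls by one at each setup completed while $m<h$. It rises by at most $4$ at each acquisition by the benchmark. Otherwise it rises only at a release with $m\le h=4m^*$, and such releases occur at rate at most $4\beta m^*$. Hence
\begin{equation}\label{eq:below}
\alpha\,\E\int q\,\mathbf 1\{m<h\}\ \le\ 4S^*+4\beta\int m^* .
\end{equation}

\emph{Waiting above the reference level.} Number the requests present under the policy by $j=1,\dots,n$, oldest first. Let $b_j$ be the positive part of the remaining work of request $j$ under the policy minus its remaining work under the benchmark. Define
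\[
\Theta=\frac1h\sum_{j>h}j\,b_j\quad\text{if }h\ge1,\qquad\Theta=0\quad\text{if }h=0 .
\]
The level $h$ is lowered only when $n<m\le h$, and then $\Theta=0$ both before and after. In particular, $h$ becomes $0$ only when $n=0$. While $h=0$ the benchmark does no work, so all $b_j$ are $0$ and $n\le n^*$. Raising $h$ therefore never raises $\Theta$. A request has $b_j=0$ when it arrives and when the policy completes it, and completions only lower the numbers of other requests. So $\Theta$ has no upward jumps.

We claim that, between jumps,
\begin{equation}\label{eq:theta}
\Theta'\le\frac q4-\frac q2\,\mathbf 1\{m\ge h\}+n^* .
\end{equation}
If $h=0$, this follows from $q\le n^*$. If $q=0$, every request is served at rate $1$ and no $b_j$ grows. Otherwise
\[
b_j'\le(s_j^*-m/n)^+\le s_j^*\,q/n ,
\]
so the growing terms contribute at most $(n/h)\,m^*q/n\le q/4$. Requests that the benchmark has completed have $b_j'=-m/n$. If $m\ge h$, the numbers $h+1,\dots,n$ sum to at least $nq/2$, and those of requests not completed by the benchmark sum to at most $nn^*$. The completed requests thus lower $\Theta$ at rate at least $(m/h)(q/2-n^*)^+\ge q/2-n^*$. This proves~(\ref{eq:theta}).

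Since $\Theta$ starts at $0$ and is nonnegative, integration gives $\int q\le2\int q\,\mathbf 1\{m<h\}+4\int n^*$. With~(\ref{eq:balance}) and~(\ref{eq:below}),
\[
J^\circ\le3K\alpha\,\E\int q\le24KS^*+24c\int m^*+12\omega\int n^* .
\]
The sum of the service times is at most $\int m^*$ and at most $\int n^*$. The theorem now follows from~(\ref{eq:total}).
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have bounded the gap between one simple server allocation policy and optimal policies, for unlimited servers and exponential setups that can be run in parallel and cancelled. The results have three implications for design. (1) Slow setup does not by itself call for a complex policy: a holding-on time comparable to the setup delay keeps the gap bounded. (2) With exponential service times and $\eta\le1$, even perfect forecasts of arrivals reduce avoidable cost by a factor of at most $3e$. (3) With exponential service times, forecasts can reduce it by an unbounded factor only as $\eta$ grows, which requires that delay be cheap relative to server time.

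The results do not cover a cap on servers or on concurrent setups. They also rely on exponential setups, since a fixed setup delay rules out a uniformly bounded ratio for deterministic algorithms even in a fluid model~\cite[Lemma~2.5]{RM}. For $\mu\Delta<1$ and large $\eta$, the best online ratio is left between the orders $\sqrt\eta$ and $\eta$. We do not claim that the constant $25$ is tight, or that $2e+1$ is the best constant over all online policies.

\appendix[Proof of Lemma~\ref{lem:F}]

If $\alpha\ge2/3$, take $F(u,y)=u+e\,y^-$. Then $D=1$ in (F2) and $D=e$ in (F3), and all claims follow from $\alpha(e-1)>1$. We assume below that $\alpha<2/3$.

\subsection{An Auxiliary Function}

Let $\xi,\xi_1,\xi_1',\xi_2,\xi_2',\dots$ be independent exponential variables of mean $1$. For $y\ge1$, let $Y(w)$, $w\ge0$, be the pure birth process that starts at $y$ and has birth rate $1/Y$. Define
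\[
\Psi(w,y)=\begin{cases}
\E Y(w)-y,&y\ge1,\\
1+\Psi(w,1),&y=0,\\
1+\E\,\Psi(w+|y|\xi,\,y+1),&y<0.
\end{cases}
\]
We write $\Psi'$ for the derivative in $w$. For $y\ge1$, $\Psi'(w,y)=\E[1/Y(w)]$ lies in $(0,1/y]$ and is nonincreasing in $w$. Hence, by induction downward, $\Psi(\cdot,y)$ is increasing and concave for every $y$. Moreover,
\begin{equation}\label{eq:psi}
\Psi(w,y)-\Psi(w,y+1)=1-y\,\Psi'(w,y).
\end{equation}
For $y\ge1$ this is the backward equation of $Y$. For $y=0$ it is the definition. For $y<0$ it follows by integration by parts in the expectation over $\xi$.

For $y\ge1$, the process $Y(Y-1)$ has drift $2$, and $Y(Y-1)-y(y-1)\ge(Y-y)^2$. Therefore
\begin{equation}\label{eq:sqrt}
\Psi(w,y)\le\sqrt{2w}\qquad(y\ge1).
\end{equation}

\subsection{The Constant $e$}

Unrolling the definition gives, for $j\ge0$,
\[
\Psi(0,-j)=j+1+\sum_{r\ge1}p(j,r),\qquad
p(j,r)=\Pr\Big[\sum_{\ell=1}^r\ell\,\xi_\ell'\le\sum_{\ell=1}^j\ell\,\xi_\ell\Big].
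\]
Comparing $j\xi_j$ with $r\xi_r'$ and using the memoryless property yields, for $j,r\ge1$,
\[
(j+r)\,p(j,r)=j\,p(j,r-1)+r\,p(j-1,r),\qquad p(j,0)=1,\quad p(0,r)=0 .
\]
Let $G_N$ be the distribution function of a sum of $N$ independent uniform variables on $[0,1]$. The formula $G_N(t)=\sum_\ell(-1)^\ell\binom N\ell\big((t-\ell)^+\big)^N/N!$ gives
\[
N\,G_N(t)=t\,G_{N-1}(t)+(N-t)\,G_{N-1}(t-1).
\]
So $G_{j+r}(j)$ satisfies the same recurrence and boundary conditions as $p(j,r)$, and the two are equal. Since $G_N(j)=1$ for $N\le j$, it follows that
\[
\Psi(0,-j)=\sum_{N\ge0}G_N(j).
\]
This is the expected number of partial sums of uniform variables that lie in $[0,j]$, counting the empty sum. In particular, $\Psi(0,-1)=\sum_{N\ge0}1/N!=e$. By conditioning on the first partial sum in $(j-1,j]$, we see that the expected number in this interval is at most $e$. By~(\ref{eq:psi}) and concavity, for $y<0$ the difference $\Psi(w,y)-\Psi(w,y+1)$ is largest at $w=0$. Hence
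\begin{equation}\label{eq:e}
1\le\Psi(w,y)-\Psi(w,y+1)\le e\qquad(y<0).
\end{equation}

\subsection{Verification of (F1)--(F3)}

Let $w_u=\alpha u(u+1)/2$, so that $w_u-w_{u-1}=\alpha u$. Define $F(u,y)=\Psi(w_u,y)$, with the single exception $F(0,0)=0$. Property (F1) is immediate.

For (F2), equation~(\ref{eq:psi}) gives
\[
D=1-y\,\Psi'(w_u,y)+\gamma,\qquad\text{where }\gamma=\Psi(w_u,y+1)-\Psi(w_{u-1},y+1)\ge0 .
\]
Concavity, $\Psi(0,y+1)=0$ and~(\ref{eq:sqrt}) give
\[
\gamma\le\frac{w_u-w_{u-1}}{w_u}\,\sqrt{2w_u}\le2\sqrt\alpha<e-1 .
\]
Since $0\le y\Psi'(w_u,y)\le1$, we have $D\in[0,e]$. By concavity again,
\[
\alpha u(1-D)\le y\,\alpha u\,\Psi'(w_u,y)\le y\,[F(u,y)-F(u-1,y)].
\]
The exceptional value is harmless here, because it occurs only when the factor $y$ is $0$.

For (F3), equations~(\ref{eq:psi}) and~(\ref{eq:e}) give $1+|y|\Psi'(w_u,y)\le D\le e$. This includes the exceptional case $(u,y)=(0,-1)$, where $D=\Psi(0,-1)=e$. For $1\le\ell\le|y|$, concavity then gives
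\[
\ell\,[F(u+1,y)-F(u,y)]\le|y|\,\alpha(u+1)\,\Psi'(w_u,y)\le\alpha(u+\ell)(D-1).
\]
This completes the proof of Lemma~\ref{lem:F}.

\end{document}
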